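# CSPs Learnable with Few Queries, in Few Rounds and in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bessiere, Carbonnel and Katsirelos proved that a constraint network on $n$ variables can be learned with $O(\mathrm{CL}(n)\log n)$ partial membership queries, where $\mathrm{CL}$ is the chain length of its language. For languages with a Mal'tsev derivation this gives $O(n\log n)$ queries. Their algorithm asks one query at a time and may face an NP-hard problem when choosing the next. We strengthen both results. First, we show that for every language the same number of queries fits in $O(n\log n)$ rounds, in expectation. Then, we show that every language with a Mal'tsev derivation, including the NP-hard ones, can be learned in deterministic polynomial time with $O(\min(m,n)\log n)$ queries, where $m\geq 1$ bounds the number of target constraints. Finally, we give a randomised algorithm for these languages that simultaneously achieves polynomial time, $O(n\log n)$ queries and polylogarithmically many rounds.

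## 1 Introduction

A constraint solver is only useful once the problem has been written as a constraint network. Many users can recognise a faulty assignment but cannot list the constraints that make it faulty. Constraint acquisition recovers these constraints through a dialogue, in which the system proposes assignments and the user accepts or rejects them.

Such a dialogue has three costs: the number of questions, the time spent choosing them, and the number of times the system must wait for answers before it can continue. The last cost dominates when questions are distributed among several people or answered by slow simulations running side by side.

*Partial membership queries* ask whether an assignment to some of the variables violates a constraint on those variables. They were introduced with the algorithm `Quacq` (Bessiere et al. 2013; 2023). Bessiere, Carbonnel and Katsirelos (2020) proved that $O(\mathrm{CL}(n)\log n)$ such queries suffice for every language (their Theorem 7), and deduced a bound of $O(n\log n)$ for languages with a *Mal'tsev derivation* (their Theorem 11). Later work has clarified the behaviour of chain length and of the related notion of non-redundancy (Brakensiek and Guruswami 2025; Brakensiek, Guruswami, and Putterman 2026), and quotes the same upper bound for learning. These results address only the first of the three costs. The algorithm is sequential, and it generates queries by solving the network learned so far, which is NP-hard for some languages with a Mal'tsev derivation.

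The other two costs have been studied in neighbouring models. Relations with a Mal'tsev *polymorphism* can be learned in polynomial time from equivalence queries (Idziak et al. 2010), but this concerns tractable languages and a different oracle. Algorithms with few rounds are known for specific objects, such as uniform hypergraphs (Angluin and Chen 2006), spanning forests (Assadi, Chakrabarty, and Khanna 2021) and partitions (Black, Mazumdar, and Saha 2025).

Our first contribution is a way to ask queries in batches while losing only a constant factor in their number. It shows that every language is learnable with $O(\mathrm{CL}(n)\log n)$ queries in $O(n\log n)$ rounds, although chain length can be a polynomial of any degree.

Our second contribution is a deterministic polynomial-time algorithm for all languages with a Mal'tsev derivation. On targets with $m\geq1$ constraints it asks $O(\min(m,n)\log n)$ queries. This is optimal for every $m$, unless all relations of the language are products of unary relations.

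To see the difficulty, take the Boolean relation "exactly one of $x,y,z$ is true". It is the restriction to $\{0,1\}$ of the equation $x+y+z=1 \pmod 3$. Solutions to systems of such equations are easy to find, but they may use the value 2 and cannot be shown to the user. Boolean solutions are NP-hard to find. We use a constant number of solutions modulo 3 to *label* the variables, keep the variables that carry one of three chosen labels, and give each label a Boolean value. The resulting query need not extend to a solution, yet it tests a constant fraction of everything that remains to be tested.

Our third contribution combines these ideas. Every language with a Mal'tsev derivation is learnable in polynomial time with $O(n\log n)$ queries in polylogarithmically many rounds. For any $\varepsilon>0$, it is also learnable with $O(n^{1+\varepsilon})$ queries in a constant number of rounds.

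Our algorithms with few rounds are randomised: they never err, and their costs are bounded in expectation. For general languages we reduce the number of rounds only, and the query bound remains $O(\mathrm{CL}(n)\log n)$.

## 2 Preliminaries

**CSP.** We fix a language $\Gamma$, that is, a finite set of relations over a finite domain $D$, with arities between 1 and $r$. Constants in asymptotic notation may depend on $\Gamma$. Let $X$ be a set of $n\geq2$ variables. A *constraint* $c$ applies a relation of $\Gamma$ to a tuple of variables, possibly with repetitions, and $\mathrm{var}(c)$ is the set of these variables. For a set $L$ of constraints, $\mathrm{sol}(L)$ is the set of assignments $X\to D$ that satisfy all of them. The *chain length* $\mathrm{CL}_\Gamma(n)$ is the largest $q$ for which there is a chain $\mathrm{sol}(L_1)\subsetneq\dots\subsetneq\mathrm{sol}(L_q)$.

**Constraint acquisition.** An oracle holds a *target* set $T$ of $m$ constraints. A *partial membership query* is an assignment $\phi:Y\to D$ with $Y=\mathrm{dom}(\phi)\subseteq X$. It is *negative* if it violates some $c\in T$ with $\mathrm{var}(c)\subseteq Y$, and *positive* otherwise. The learner, which does not know $m$, must output a set $L$ of constraints with $\mathrm{sol}(L)=\mathrm{sol}(T)$. A *round* is a set of queries that are all chosen before any of them is answered. Randomised algorithms must always be correct, and expectations are over their own random choices for an arbitrary fixed target.

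**Mal'tsev derivations.** An operation $f:A^3\to A$ is *Mal'tsev* if $f(x,x,y)=f(y,x,x)=y$ for all $x,y$. A relation is Mal'tsev if it is closed under the coordinatewise application of such an operation. A *Mal'tsev derivation* of $\Gamma$ consists of Mal'tsev relations $R_1,\dots,R_s$ over a finite set $A\supseteq D$, and of a definition of each relation of $\Gamma$ as a conjunction of these relations without auxiliary variables. Each $R_i$ may have its own operation $f_i$. We need the following known facts.

**Proposition 1** (Bulatov and Dalmau 2006; Bessiere, Carbonnel, and Katsirelos 2020, Proposition 9)**.** *Let $R$ be a fixed Mal'tsev relation over a finite set. Then $\mathrm{CL}_{\{R\}}(n)=O(n)$. Moreover, given constraints over $\{R\}$ and a partial assignment, one can in polynomial time extend the assignment to a solution or report that this is impossible.*

**Finding scopes.** We use a version of the procedure `FindScope` of (Bessiere et al. 2013) whose output is determined by an ordering of $X$. For distinct $Y,Z\subseteq X$, write $Y\prec Z$ if the last variable of their symmetric difference belongs to $Z$. This is a total order on subsets.

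**Observation 2.** *Let $K\geq2$ be an integer and $\ell=\lceil\log_K(4n)\rceil$. Given a negative query $\phi$, let $Y$ be the $\prec$-first subset of $\mathrm{dom}(\phi)$ such that $\phi|_Y$ is negative. Then $1\le |Y|\leq r$, and $Y$ can be found with $O(K\ell)$ queries in $O(\ell)$ rounds.*

*Proof.* Every proper subset of $Y$ precedes $Y$, so $Y=\mathrm{var}(c)$ for a violated constraint $c\in T$. Suppose we know the set $Y'$ of the last $i$ variables of $Y$, starting with $i=0$. One query tells us whether $Y'=Y$. If not, let $x$ be the last variable of $Y\setminus Y'$. For $z\in\mathrm{dom}(\phi)$, let $Y_z$ consist of $Y'$ and the variables of $\mathrm{dom}(\phi)$ up to and including $z$. If $z$ comes before $x$, then $Y_z\prec Y$ and $\phi|_{Y_z}$ is positive. Otherwise $Y\subseteq Y_z$ and $\phi|_{Y_z}$ is negative. A $K$-ary search therefore finds $x$. □

Unless stated otherwise, `FindScope` uses $K=2$ and a fixed ordering. To *explore* a set $Y$ of at most $r$ variables, we query all assignments to $Y$ in one round. We then add to the learned set $L$ every constraint $c$ with $\mathrm{var}(c)\subseteq Y$ that all the positive assignments satisfy. This adds every target constraint whose variables lie in $Y$, and preserves the inclusion $\mathrm{sol}(T)\subseteq\mathrm{sol}(L)$. All our algorithms start with $L=\emptyset$ and modify $L$ only in this way.

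## 3 Constraint acquisition in batches

This section strengthens Theorem 7 of (Bessiere, Carbonnel, and Katsirelos 2020) as follows.

**Theorem 3.** *Every language $\Gamma$ is learnable by a randomised algorithm that asks $O(\mathrm{CL}_\Gamma(n)\log n)$ partial membership queries in $O(n\log n)$ rounds, both in expectation.*

The risk in asking many questions at once is that they all reveal the same information. If the questions are independent samples, however, this indicates that their distribution has little left to reveal. This principle underlies the sampling algorithm of Clarkson (1995). We state it in a form that we will use twice.

A *sampling scheme* is an algorithm that maintains a state and works in *phases*. Unless the algorithm halts, its state at the start of a phase determines a distribution $\mu$ over *experiments*, which are deterministic query procedures. The algorithm draws $b$ independent experiments from $\mu$, runs them side by side, and then processes their outcomes one after another to update its state.

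For a fixed target, each experiment is either *fresh* or *stale* for a given state. We require that a stale experiment remain stale in all later states, and that the algorithm can recognise from its outcome whether an experiment is fresh. Given $\theta\in(0,1)$, a phase is *exhausting* if the experiments that are fresh for its final state have total $\mu$-probability at most $\theta$.

**Lemma 4.** *Let $k,g\geq1$ and let $K\geq2$ be an integer. Suppose that in every run of a sampling scheme, at most $k$ experiments are fresh when processed and at most $g$ phases are exhausting. Then the batch sizes can be chosen, without knowing $k$ or $g$, so that in expectation there are $O(g+\log_K k)$ phases and $O((Kk+g)/\theta)$ experiments.*

*Proof.* We use $b=\lceil16/\theta\rceil K^j$, with $j=0$ initially. Call a phase *productive* if at least $\theta b/2$ of its experiments are fresh when processed. After a productive phase we increase $j$ by one. After any other phase we decrease it by one, unless it is zero. A productive phase has $K^j\leq k$, so $j\leq1+\log_Kk$ throughout.

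Call a phase *bad* if it is neither productive nor exhausting, and condition on everything that precedes a given phase. Let $\xi_i=1$ if its $i$-th experiment is fresh when processed, or if fresh experiments have $\mu$-probability at most $\theta$ just before it is processed. Let $\xi_i=0$ otherwise. Conditioned on the first $i-1$ experiments, $\xi_i=1$ has probability at least $\theta$. Hence $\sum_i\xi_i$ stochastically dominates a binomial variable with parameters $b$ and $\theta$. In a bad phase, fresh experiments have probability greater than $\theta$ throughout, so $\sum_i\xi_i<\theta b/2$. By the Chernoff bound, the phase is bad with probability at most $e^{-\theta b/8}<1/4$.

Stop the run after an arbitrary fixed number of phases, if it has not halted earlier. Let $N$ be the number of phases and $N'$ the number of bad ones. There are at most $g+N'$ unproductive phases, and the productive phases outnumber them by at most $1+\log_Kk$. Thus
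$$N\leq 2g+2N'+1+\log_Kk .$$
Since $\mathbb E[N']\leq\mathbb E[N]/4$, we get $\mathbb E[N]\le 4g+2+2\log_Kk$. By monotone convergence this also holds for the entire run.

Productive phases contain at most $2k/\theta$ experiments in total. Each unproductive phase with $j>0$ can be matched to a distinct earlier productive phase with exponent $j-1$, so these phases contain at most $2Kk/\theta$ experiments. Each remaining phase contains $\lceil16/\theta\rceil$ experiments. The second bound follows. □

*Proof (of Theorem 3).* If every relation of $\Gamma$ is empty or full, one complete query suffices. Otherwise, $\lfloor n/r\rfloor$ copies of a nontrivial relation on disjoint variables show that $\mathrm{CL}_\Gamma(n)=\Omega(n)$.

As in `Quacq`, the state is a pair $(L,P)$, where $P$ initially contains all constraints. Let $\Delta=\mathrm{sol}(L)\setminus\mathrm{sol}(P)$. We halt and return $L$ if $\Delta$ is empty. Otherwise we sample from this region of uncertainty, in the spirit of (Cohn, Atlas, and Ladner 1994). An experiment queries a uniformly random $\phi\in\Delta$. If $\phi$ is positive, the constraints it violates are removed from $P$. If it is negative, we run `FindScope` and explore the resulting set. We always have $T\subseteq P$, hence $\mathrm{sol}(P)\subseteq\mathrm{sol}(T)\subseteq\mathrm{sol}(L)$, and the output is correct.

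Declare an experiment fresh if its assignment belongs to the current set $\Delta$, which can only shrink. Processing a fresh experiment either strictly enlarges $\mathrm{sol}(P)$ or strictly shrinks $\mathrm{sol}(L)$, so we may take $k=2\,\mathrm{CL}_\Gamma(n)$. With $\theta=1/2$, an exhausting phase removes at least half of $\Delta$, so we may take $g=n\log_2|D|+1$. Note also that $\log k=O(n)$. Lemma 4 with $K=2$ gives $O(n)$ phases and $O(\mathrm{CL}_\Gamma(n))$ experiments in expectation. Each experiment asks $O(\log n)$ queries. □

## 4 Queries from Mal'tsev derivations

In this section we fix a Mal'tsev derivation of $\Gamma$ and use it to build informative queries without solving instances over $\Gamma$. We may assume that $|A|\geq2$. Over $D$, each constraint $c$ is equivalent to a conjunction of *atoms*, each of which applies some $R_i$ to variables of $\mathrm{var}(c)$.

For a set $L$ of constraints, let $S_i(L)\subseteq A^X$ be the set of assignments that satisfy all $R_i$-atoms of the constraints in $L$. This set is closed under $f_i$. We also put $S_0(L)=A^X$ and let $f_0$ be any Mal'tsev operation on $A$.

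A constraint is *entailed* by $L$ if, for each $i$, its $R_i$-atoms hold throughout $S_i(L)$. The same kind of inference is used in the kernelisation algorithm of Lagerkvist and Wahlström (2017). Members of $L$ are entailed, entailed constraints hold on $\mathrm{sol}(L)$, and they remain entailed when $L$ grows. By Proposition 1, we can compute the projections of $S_i(L)$ on all sets of at most $r$ variables in polynomial time, and hence decide entailment.

**Observation 5.** *As $L$ grows, there are $O(\min(m,n))$ explorations that add a target constraint which was not already entailed.*

*Proof.* Each such exploration adds a new member of $T$ to $L$. It also strictly shrinks some $S_i(L)$, which by Proposition 1 happens $O(n)$ times. □

A partial assignment with values in $D$ is *$L$-consistent* if it satisfies every entailed constraint whose variables it assigns. It is *local* if it assigns between 1 and $r$ variables. The main result of this section is that many consistent local assignments can be merged into one consistent query.

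**Proposition 6.** *There are a constant $\delta\in(0,1]$ and a deterministic polynomial-time algorithm with the following property. Given $L$ and a nonempty set $J$ of $L$-consistent local assignments with positive rational weights, it computes an $L$-consistent partial assignment that extends at least a $\delta$-fraction of $J$ by weight.*

We need two auxiliary lemmas on Mal'tsev operations. The first follows the standard analysis of minimal sets in tame congruence theory (Hobby and McKenzie 1988). The second adapts the random subproducts used for groups (Babai, Luks, and Seress 1997). We prove both in the form that we need.

Let $f$ be a Mal'tsev operation on a finite set $B$, and let $C\subseteq B$ be nonempty and closed under $f$. A *polynomial* is an operation built from $f$, variables and constants of $C$. Polynomials map arguments in $C$ to values in $C$.

**Lemma 7.** *For every $v\in B\setminus C$ there are a set $U\subseteq B$, a unary polynomial $e$ and a binary polynomial $p$ such that*

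- *$e(B)\subseteq U$, $e(v)\notin C$ and $p(U\times U)\subseteq U$, and*
- *$p(x,x')\notin C$ whenever $x,x'\in U$ and exactly one of them belongs to $C$.*

*Proof.* For $x\in B$, let $W(x)$ be the set of values outside $C$ that unary polynomials take at $x$. Choose $w=g_0(v)\in W(v)$ with $|W(w)|$ minimum. If $g(w)\notin C$, then $W(g(w))=W(w)$ by minimality, so some polynomial maps $g(w)$ back to $w$.

Among the unary polynomials fixing $w$, choose $e_0$ with the smallest image. Replacing it by a power, we may assume $e_0\circ e_0=e_0$. Put $U=e_0(B)$, $U_0=U\cap C$ and $e=e_0\circ g_0$. The set $U_0$ is nonempty, and $d(x,y,z)=e_0(f(x,y,z))$ is a Mal'tsev operation on $U$. From now on, polynomials are built from $d$ and constants of $U_0$, and are viewed as operations on $U$. Let $\omega=|U|!$, so that $g^\omega\circ g^\omega=g^\omega$ for every $g:U\to U$. Unary polynomials have two properties.

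(a) *If $g(w)\notin C$, then $g$ is a permutation.* Indeed, following $g\circ e_0$ by a polynomial that maps $g(w)$ to $w$ gives a polynomial that fixes $w$ and has at most $|g(U)|$ values. The choice of $e_0$ gives $|g(U)|\geq|U|$.

(b) *The map $g^\omega$ is the identity or a constant. In particular, if $g$ fixes or swaps two distinct points, it is a permutation.* If $g^\omega$ is a permutation, it is the identity. Otherwise $u=g^\omega(w)$ lies in $U_0$ by (a). The polynomial $x\mapsto d(x,g^\omega(x),u)$ fixes $w$, so it is a permutation. It sends the entire image of $g^\omega$ to $u$, so this image is a singleton.

A polynomial permutation preserves $U_0$, and hence also $U\setminus U_0$. It therefore suffices to find $p$ such that $p(\cdot,c)$ and $p(c,\cdot)$ are permutations for all $c\in U_0$. If $d(\cdot,y,z)$ and $d(z,y,\cdot)$ are permutations for all $y,z\in U_0$, we take $p(x,x')=d(x,y,x')$ for any $y\in U_0$.

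Otherwise, after reversing the arguments of $d$ if necessary, there are $y,z\in U_0$ such that $\tau=d(\cdot,y,z)$ is not a permutation. Necessarily $y\neq z$. Let $t(x,x')$ be the result of applying $d(\cdot,y,x')$ to $x$ exactly $\omega$ times. Then $t(x,y)=x$. By (b), $t(x,z)=\tau^\omega(x)$ is a constant $u$, and $\tau(u)=u$.

The polynomial $\pi=t(y,\cdot)$ maps $y$ to $y$ and $z$ to $u$. The polynomial $x\mapsto d(x,\tau(x),z)$ maps $y$ to $y$ and $u$ to $z$. Their composition fixes $y$ and $z$, so $\pi$ is a permutation by (b), and $\pi^{-1}=\pi^{\omega-1}$ is a polynomial. Define $x\wedge x'=\pi^{-1}(t(\pi(x),x'))$. For all $x\in U$ we have
$$x\wedge y=x,\qquad y\wedge x=x,\qquad x\wedge z=z .$$

Let $h(x)$ be the result of applying $x'\mapsto x\wedge x'$ to $y$ exactly $\omega$ times. This polynomial fixes $y$ and $z$, so it is a permutation. For $c\in U_0$, the $\omega$-th power of $x'\mapsto c\wedge x'$ fixes $z$, so by (b) it is the identity or the constant $z$. Hence $h(U_0)\subseteq\{y,z\}$, which forces $U_0=\{y,z\}$.

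Finally, $\neg x=d(y,x,z)$ swaps $y$ and $z$, so it is a permutation. Put
$$p(x,x')=d(x\wedge x',\ z,\ \neg x\wedge\neg x').$$
Then $p(x,y)=x$ and $p(x,z)=\neg x$. It follows that $p(y,\cdot)$ fixes $y$ and $z$ and that $p(z,\cdot)$ swaps them. All four maps are permutations, as required. □

**Lemma 8.** *Fix $f$ and $B$, and let $v\in B$. Let $J$ be a nonempty index set with positive rational weights, and let $s_1,\dots,s_N\in B^J$ be such that each $j\in J$ has $s_t[j]=v$ for some $t$. In deterministic polynomial time, one can find a sequence of coordinatewise applications of $f$ that produces from $s_1,\dots,s_N$ a tuple equal to $v$ on at least a $(2|B|)^{-|B|}$-fraction of $J$ by weight.*

*Proof.* We maintain a subset $J'\subseteq J$, a nonempty set $C\subseteq B$ closed under $f$, and for each $c\in C$ an already produced tuple $\hat c$ that equals $c$ throughout $J'$. Initially $C=\{c\}$, where $c$ is the value of largest weight in $s_1$, and $J'=\{j: s_1[j]=c\}$. When $v\in C$ we return $\hat v$.

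Suppose $v\notin C$, and take $U,e,p$ from Lemma 7. We apply $e$ and $p$ to tuples by using $\hat c$ in place of each constant $c$, which has the intended effect on all coordinates in $J'$. Let $u_0=e(s_1)$. For $t=1,\dots,N$, toss a fair coin and let $u_t$ be either $u_{t-1}$ or $p(u_{t-1},e(s_t))$.

Fix $j\in J'$, and let $t$ be the last index with $e(s_t[j])\notin C$. It exists because $e(v)\notin C$. If $u_{t-1}[j]\notin C$, the first choice gives $u_t[j]\notin C$. If $u_{t-1}[j]\in C$, the second choice does. No later step can bring the value back into $C$. Hence $u_N[j]\notin C$ with probability at least $1/2$.

Each coordinate in $J'$ follows a Markov chain on $U$, so the conditional probabilities of these events can be computed in polynomial time. By the method of conditional expectations, we can fix the coins so that $u_N$ lies outside $C$ on at least half of the weight of $J'$. Some $b\notin C$ then occurs in $u_N$ on at least a $1/(2|B|)$-fraction of $J'$. We restrict $J'$ to these coordinates and replace $C$ by the closure of $C\cup\{b\}$. The new tuples $\hat c$ are obtained from $u_N$ and the old ones by a constant number of applications of $f$. The set $C$ can grow at most $|B|-1$ times, which proves the bound. □

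*Proof (of Proposition 6).* For each $\alpha\in J$, list its variables as $\mathbf x_\alpha=(x_1,\dots,x_k)$. The *type* of $\alpha$ consists of $k$, the tuple $a=\alpha(\mathbf x_\alpha)$, and the projections $\Pi_i\subseteq A^k$ of $S_i(L)$ on $\mathbf x_\alpha$ for $0\leq i\leq s$. The number of types is bounded by a constant. We keep only the assignments of the heaviest type.

Consider in turn each pair $(i,v)$ with $v\in\Pi_i$. For every remaining $\alpha$, we can find a member of $S_i(L)$ that maps $\mathbf x_\alpha$ to $v$ (by Proposition 1, or trivially if $i=0$). View each such member $\sigma$ as the tuple $(\sigma(\mathbf x_\alpha))_\alpha$ over $B=A^k$, on which $f_i$ acts coordinatewise. Apply Lemma 8, and perform the resulting sequence of operations on the members of $S_i(L)$ themselves. We obtain $\sigma_{i,v}\in S_i(L)$ such that $\sigma_{i,v}(\mathbf x_\alpha)=v$ for a constant fraction of the remaining weight. We discard the other assignments. There are constantly many pairs $(i,v)$, so at least a constant fraction $\delta$ of $J$ survives.

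Give each $x\in X$ the *label* $\lambda(x)=(\sigma_{i,v}(x))_{i,v}$. For $1\leq t\leq k$, let $\lambda_t=(v[t])_{i,v}$. These $k$ labels are distinct because $\Pi_0=A^k$. Define
$$\phi(x)=a[t]\quad\text{if }\lambda(x)=\lambda_t,$$
and leave all other variables unassigned. The $t$-th variable of every surviving assignment has label $\lambda_t$, so $\phi$ extends all of them.

It remains to show that $\phi$ is $L$-consistent. Fix one surviving $\alpha$. Let $\rho$ send each variable of $\mathrm{dom}(\phi)$ to the variable of $\mathbf x_\alpha$ that has the same label. On $\mathrm{dom}(\phi)$ we have
$$\phi=\alpha\circ\rho\qquad\text{and}\qquad\sigma_{i,v}=\sigma_{i,v}\circ\rho\quad\text{for all }(i,v).$$
Let $c$ be an entailed constraint with $\mathrm{var}(c)\subseteq\mathrm{dom}(\phi)$, and let $\rho(c)$ be obtained by applying $\rho$ to its variables. Each $R_i$-atom of $c$ is satisfied by every $\sigma_{i,v}$ with $v\in\Pi_i$, so the same holds for the corresponding atom of $\rho(c)$. That atom involves only variables of $\mathbf x_\alpha$, on which these assignments realise the whole projection of $S_i(L)$. It therefore holds throughout $S_i(L)$. Thus $\rho(c)$ is entailed, so $\alpha$ satisfies $\rho(c)$ and $\phi$ satisfies $c$. □

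The usual multiplicative-weights argument gives a list of queries that serves all local assignments at once.

**Corollary 9.** *Given $L$, one can compute in polynomial time a nonempty list of $O(\log n)$ $L$-consistent partial assignments such that every $L$-consistent local assignment is extended by at least a $\delta/4$-fraction of the list.*

*Proof.* Let $M=O(n^r)$ be the number of $L$-consistent local assignments. If $M=0$, take the empty assignment. Otherwise give each of them weight 1, and apply Proposition 6 a total of $q=\lceil4\log_2(M+1)/\delta\rceil$ times, each time halving the weights of those that are extended. The final total weight is at most $M(1-\delta/2)^q\leq M2^{-\delta q/2}$. Each local assignment is therefore extended at least $\delta q/2-\log_2M\geq\delta q/4$ times. □

## 5 Learning in polynomial time

We can now improve both the running time and the query bound in Theorem 11 of (Bessiere, Carbonnel, and Katsirelos 2020).

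**Theorem 10.** *If $\Gamma$ has a Mal'tsev derivation, then it is learnable in deterministic polynomial time with $O((1+\min(m,n))\log n)$ partial membership queries.*

*Proof.* Let $J$ initially contain all local assignments. The algorithm repeats the following steps.

- Remove from $J$ the assignments that are not $L$-consistent. If $J$ is empty, return $L$.
- Apply Proposition 6 to $J$ with unit weights, and query the result $\phi$.
  - If $\phi$ is positive, remove from $J$ the assignments that it extends.
  - If $\phi$ is negative, run `FindScope` and explore the resulting set.

Each positive iteration removes at least a $\delta$-fraction of $J$. Initially $|J|=O(n^r)$, so there are $O(\log n)$ such iterations. In a negative iteration, the explored set contains the variables of a target constraint violated by $\phi$. This constraint was not entailed, since $\phi$ was $L$-consistent. By Observation 5 there are $O(\min(m,n))$ negative iterations, and each asks $O(\log n)$ queries. All steps take polynomial time.

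For correctness, recall that $\mathrm{sol}(T)\subseteq\mathrm{sol}(L)$. Conversely, let $\psi$ be a solution to the returned set and let $c\in T$. The restriction of $\psi$ to $\mathrm{var}(c)$ was $L$-consistent throughout the run. It must therefore have left $J$ because a positive query extended it, so it satisfies $c$. □

**Example 1.** Let $\Gamma$ consist of the relation $\{100,010,001\}$ from the introduction. It has a Mal'tsev derivation using the equation $x+y+z=1 \pmod 3$ and the unary relation $\{0,1\}$. Finding a member of $\mathrm{sol}(L)\setminus\mathrm{sol}(P)$ for given $L$ and $P$, as the earlier algorithm does, is NP-hard: when $P$ contains all constraints, it amounts to solving an instance of 1-in-3-SAT. Theorem 10 learns every network over $\Gamma$ in polynomial time, without having to decide whether it is satisfiable.

A counting argument shows that the query bound is tight for every target size.

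**Proposition 11.** *Suppose that some $R\in\Gamma$ is not a Cartesian product of unary relations. Then learning all targets with at most $m$ constraints requires $\Omega(\min(m,n)\log n)$ yes/no queries of any kind, even in expectation.*

*Proof.* It suffices to treat $m\leq n/(2r)$. The relation $R$ is nonempty. It has a coordinate $j$ such that $R$ is not the product of its projection on $j$ and its projection on the other coordinates. Otherwise, changing one coordinate at a time would show that $R$ is the product of its unary projections.

Consider targets made of $m$ copies of $R$ in which no variable occurs twice. Fix the variables in all positions other than $j$. The remaining positions can be filled in at least $(n/2)^m$ ways. Suppose two of these targets differ in their $i$-th constraint, and project both solution sets on the scope of that constraint in the first target. The first projection is $R$. In the second, coordinate $j$ is independent of the others. The solution sets are thus distinct, and a binary decision tree that distinguishes them all has average depth at least $m\log_2(n/2)$. Averaging over the random choices extends the bound to randomised algorithms. □

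## 6 Learning in few rounds

The algorithm of Theorem 10 discovers one scope at a time. We now show that the same queries allow many scopes to be discovered together.

**Theorem 12.** *Suppose that $\Gamma$ has a Mal'tsev derivation. Let $2\leq K\leq n$ be an integer and $\ell=\lceil\log_K(4n)\rceil$. There is a randomised algorithm that learns $\Gamma$ and, in expectation, runs in polynomial time and asks*
$$O\big(K^{r+2}\,\ell\,(\min(m,n)+\ell^r)\big)$$
*partial membership queries in $O(\ell^{r+1})$ rounds. In particular, $\Gamma$ is learnable in expected polynomial time*

- *with $O(n\log n)$ queries in $O(\log^{r+1}n)$ rounds, and*
- *for every fixed $\varepsilon>0$, with $O(n^\varepsilon(1+\min(m,n)))$ queries in $O(1)$ rounds.*

Call a set $Y$ of at most $r$ variables *open for $L$* if some $L$-consistent assignment to $Y$ is negative. The family of open sets can only shrink as $L$ grows. When it is empty, every solution to $L$ satisfies $T$.

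We will run `FindScope` under many random orderings of $X$. The sets it returns may be far from uniformly distributed, so counting open sets is not a suitable measure of progress. We measure instead how early an open set appears in a random ordering.

Give each variable $x$ an independent *level* $\mathrm{lev}(x)\in\{0,\dots,\ell\}$, choosing level $j$ with probability proportional to $K^j$. Order the variables by increasing level, with ties broken in a fixed order. Let $E$ be the event that no variable has level 0. Then $\Pr[E]\geq1-nK^{-\ell}\geq3/4$. Define the *key* of a set $Y$ as
$$\kappa(Y)=\sum_{x\in Y}(r+1)^{\mathrm{lev}(x)} .$$
Sets of at most $r$ variables have at most $(\ell+2)^r$ possible keys. An open set is *lightest* if its key is minimum among open sets, and *first* if it precedes all other open sets under $\prec$. There may be many lightest sets. The next lemma relates the two notions by lowering levels, as in Ta-Shma's proof of the isolation lemma (Ta-Shma 2015).

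**Lemma 13.** *For every $L$ and every set $Y$ open for $L$,*
$$\Pr[E\text{ holds and }Y\text{ is lightest}]\leq K^r\Pr[Y\text{ is first}].$$

*Proof.* Take a choice of levels for which $E$ holds and $Y$ is lightest, and lower the level of each variable of $Y$ by one. This transformation is injective and divides the probability of the choice by $K^{|Y|}$. It suffices to show that $Y$ is first afterwards.

Let $Z\neq Y$ be open. Before the transformation, $\kappa(Y\setminus Z)\leq\kappa(Z\setminus Y)$, so $Z\setminus Y$ is nonempty. Let $j$ be its largest level. Since $\kappa(Z\setminus Y)<(r+1)^{j+1}$, all levels in $Y\setminus Z$ are at most $j$. After the transformation they are less than $j$, while the levels in $Z\setminus Y$ are unchanged. The last variable of the symmetric difference therefore lies in $Z$, and $Y\prec Z$. □

*Proof (of Theorem 12).* We describe a sampling scheme with state $L$. Before each phase, we compute the list of Corollary 9 and query all its members in one round. If they are all positive, no set is open, and we correctly return $L$. Otherwise some set is open.

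An experiment consists of a uniformly random member $\phi$ of the list and an independent choice of levels. If $\phi$ is positive, the experiment returns nothing. If it is negative, the experiment runs `FindScope` with parameter $K$ under the ordering given by the levels, and explores the returned set. An experiment is fresh if it returns a set that is open for the current $L$. This can be decided from the answers collected during the exploration, and stale experiments remain stale. Processing a fresh experiment adds a target constraint that was not entailed. By Observation 5, we may take $k=O(1+\min(m,n))$ in Lemma 4.

Set $\theta=\delta/(16K^r)$. To bound the number of exhausting phases, consider a phase that starts in state $L$, and a set $Y$ open for $L$. Fix a negative $L$-consistent assignment $\alpha$ to $Y$. Suppose that $\phi$ extends $\alpha$ and that $Y$ is first. The set returned by `FindScope` is open because $\phi$ is $L$-consistent, and it cannot come after $Y$ because $\phi|_Y$ is negative. It is therefore $Y$. By Corollary 9 and Lemma 13,
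$$\Pr[\text{an experiment returns }Y]\ \geq\ \frac{\delta}{4K^r}\,\Pr[E\text{ holds and }Y\text{ is lightest for }L].$$

Suppose that the phase is exhausting and ends in state $L'$. With $L$ and $L'$ fixed, sum this inequality over all $Y$ that are open for $L'$. The left-hand sides add up to at most $\theta$. Hence, for a new random choice of levels,
$$\Pr[\text{some lightest set for }L\text{ is open for }L']\ \leq\ \frac14+\frac{4K^r\theta}{\delta}\ =\ \frac12 .$$

Let $\Phi(L)$ be the expected number of possible keys that are smaller than the keys of all sets open for $L$. This potential lies between 0 and $(\ell+2)^r$. For each choice of levels, the number being averaged never decreases as $L$ grows, and it increases when all lightest sets cease to be open. Thus every exhausting phase increases $\Phi$ by at least $1/2$, and we may take $g=2(\ell+2)^r$.

Since $\log_Kk=O(\ell)$, Lemma 4 gives $O(\ell^r)$ phases and $O(K^r(Kk+\ell^r))$ experiments in expectation. By Observation 2, a phase takes $O(\ell)$ rounds and an experiment asks $O(K\ell)$ queries. Querying the list costs a further $O(\log n)=O(K\ell)$ queries per phase. This proves the general bounds. Each list and each experiment takes expected polynomial time.

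The two special cases follow by taking $K=2$ and, for $\varepsilon\leq1$, $K=\lceil n^{\varepsilon/(r+2)}\rceil$. □

Theorem 12 also sharpens the picture for binary languages. Such a language either has a Mal'tsev derivation or requires $\Omega(n^2)$ queries (Bessiere, Carbonnel, and Katsirelos 2020, Section 5). In the first case, $O(n\log n)$ queries in $O(\log^3n)$ rounds now suffice. In the second, exploring all pairs of variables attains the lower bound in a single round. Both sides of the dichotomy are thus achieved in expected polynomial time and polylogarithmically many rounds.

## 7 Conclusion

The chain length bound can be achieved in $O(n\log n)$ rounds for every language. For languages with a Mal'tsev derivation, $O(n\log n)$ queries can be generated in polynomial time and asked in polylogarithmically many rounds, and sparse targets need fewer queries still. We have not shown that these round bounds are optimal. Can the exponent $r+1$ in Theorem 12 be replaced by an absolute constant, and is randomness necessary? Is every language learnable with $O(\mathrm{CL}_\Gamma(n)\log n)$ queries in polylogarithmically many rounds?
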